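# ESTIMATING DENSITY RATIO OF MARGINALS TO JOINT: AN ELEMENTARY PROOF OF THE RATES, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsushita, Otsu and Takahata (2022) state $L^2$ and uniform convergence rates for a least square series estimator of the ratio of the product of marginals to the joint density. They assume i.i.d. data, a bounded ratio, and a well-conditioned basis of $K$ functions whose envelope $\xi_K$ satisfies $\xi_K^2\log K/n\to0$. This paper gives a short proof under the same assumptions that quotes no result on random matrices. The inequality $\tanh x\ge x-x^2$ and the spectral theorem take the place of the matrix law of large numbers. The $L^2$ rate is obtained as stated. The uniform rate is obtained as stated whenever the smaller of its two terms stays bounded, and in general with the product of those terms added. A counterexample shows that the original uniform bound can fail when both terms diverge.

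## 1. Introduction

Weighting estimators of causal effects depend on ratios of densities. For a continuous treatment, the relevant weight is the product of the marginal densities of the treatment and the covariates divided by their joint density (see, e.g., Ai *et al.*, 2021). Matsushita, Otsu and Takahata (2022), hereafter MOT, estimate this ratio in closed form by the least square method of Kanamori, Hido and Sugiyama (2009). Their main result, Theorem 1, gives $L^2$ and uniform convergence rates.

The hard part of that theorem is to keep the sample Gram matrix away from singularity when only $\xi_K^2\log K/n\to0$ is assumed. Here $K$ is the series length and $\xi_K$ is the largest norm of the vector of basis functions. The second moment argument of Newey (1997) needs the stronger condition $\xi_K^2K/n\to0$. MOT therefore quote the matrix law of large numbers of Belloni *et al.* (2015), which goes back to Rudelson (1999) and rests on the noncommutative Khintchine inequality.

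Several more accessible routes are known. Cohen, Davenport and Leviatan (2013) analyze least squares by the matrix Chernoff bound, which is proved from the Golden–Thompson inequality (Ahlswede and Winter, 2002) or from Lieb's concavity theorem (Tropp, 2012). Oliveira (2010) derives Rudelson's bound from the Golden–Thompson inequality. Mackey *et al.* (2014) avoid both tools by combining exchangeable pairs, a mean value trace inequality, and a differential inequality. Tropp (2016) avoids them by combining symmetrization with an elementary proof of a matrix Khintchine inequality.

The contribution of this paper is a complete proof, about a page long, that needs none of these results. We show that the Ahlswede–Winter recursion can be run on a one-line scalar inequality, summed over two eigenbases. The rest is a single second moment calculation. The eigenvalue bound that we obtain is known, with better constants. It is the short derivation that appears to be new.

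One qualification is needed. We prove the $L^2$ rate of MOT with no added condition. We prove their uniform rate provided that the smaller of its two terms is bounded, which covers every case in which the rate tends to zero or stays bounded. Without any proviso their uniform statement is false. We give a bound that holds in all cases, and an example that attains it.

Section 2 defines the estimator (Section 2.1) and states the results (Section 2.2). Section 3 applies the same calculation to the expansion used for continuous treatment effects. Proofs are in Appendix A, where Section A.1 contains the entire proof of the main theorem.

## 2. Estimation of density ratio of marginals to joint

### 2.1. Least square estimator

Let $(T,X)\sim P$ have support $\mathcal T\times\mathcal X$, joint density $f_{TX}$, and marginal densities $f_T$ and $f_X$. The target is
$$r_0(t,x)=\frac{f_T(t)f_X(x)}{f_{TX}(t,x)}.$$
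For independent copies $(T_i,X_i)$ of $(T,X)$, it satisfies
$$E[a(T_i,X_j)]=E[r_0(T,X)a(T,X)]\qquad\text{for } i\ne j, \tag{1}$$
whenever either side exists. Given basis functions $\psi=(\psi_1,\dots,\psi_K)'$, put
$$\hat H=\frac1n\sum_{i=1}^n\psi(T_i,X_i)\psi(T_i,X_i)',\qquad \hat h=\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^n\psi(T_i,X_j).$$
The estimator of MOT and its regularized version are $\hat r=\psi'\hat\alpha$ and $\tilde r=\psi'\tilde\alpha$, where
$$\hat\alpha=\hat H^{-1}\hat h,\qquad \tilde\alpha=(\hat H+\lambda I)^{-1}\hat h. \tag{2}$$
They may be defined arbitrarily when the inverse does not exist. Let $r^*=\psi'\alpha^*$ be the $L^2(P)$ projection of $r_0$ on the span of the basis, so that $E[\psi(r_0-r^*)]=0$. Functions written without arguments inside an expectation are evaluated at $(T,X)$.

### 2.2. Theoretical properties

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|a\|_{P,2}=(E\|a\|^2)^{1/2}$, $\|a\|_\infty=\sup_{\mathcal T\times\mathcal X}\|a\|$, and $\xi_K=\|\psi\|_\infty$. The symbol $\preceq$ denotes the positive semidefinite order, and $a\lesssim_P b$ stands for $a=O_p(b)$.

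**Assumption.**

- **(i):** *The observations $\{T_i,X_i\}_{i=1}^n$ are i.i.d. from $P$, and $B=\|r_0\|_\infty<\infty$.*
- **(ii):** *$K=K_n\to\infty$ and $\xi_K^2\log K/n\to0$. For constants $0<\kappa\le\bar\kappa<\infty$ not depending on $n$, the matrix $H=E[\psi\psi']$ satisfies $\kappa I\preceq H\preceq\bar\kappa I$.*
- **(iii):** *$\|r_0-r^*\|_{P,2}\le c_K$ and $\|r_0-r^*\|_\infty\le\ell_Kc_K$ for finite numbers $c_K$ and $\ell_K$.*

These are the assumptions of MOT, except that $r_0$ need not be bounded away from zero. Note that $B\ge1$, because $E[r_0]=1$.

**Theorem 1.** *(Rates for the estimator) Under Assumptions (i)–(iii), $\hat H$ is invertible with probability approaching one, and*
$$\|\hat r-r_0\|_{P,2}\lesssim_P\sqrt{\frac Kn}+c_K, \tag{3}$$
$$\|\hat r-r_0\|_\infty\lesssim_P\xi_K\sqrt{\frac Kn}\,(1+\ell_Kc_K)+\ell_Kc_K. \tag{4}$$
*In particular, if*
$$\min\{\xi_K\sqrt{K/n},\ \ell_Kc_K\}=O(1), \tag{5}$$
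*then*
$$\|\hat r-r_0\|_\infty\lesssim_P\xi_K\sqrt{\frac Kn}+\ell_Kc_K. \tag{6}$$

Theorem 1 of MOT asserts (3) and (6). Their Theorem 2 asserts the same rates for $\tilde r$ when $\lambda=o(n^{-1/2})$. Our argument allows a larger penalty.

**Theorem 2.** *(Rates for the regularized estimator) Under Assumptions (i)–(iii) and $0\le\lambda=O(\sqrt{K/n})$, the estimator $\tilde r$ satisfies (3) and (4). If (5) also holds, it satisfies (6).*

Condition (5) does not appear in MOT. It is automatic whenever the right side of (6) is bounded, but it cannot simply be deleted.

**Proposition 1.** *(Need for the product term) There are a distribution $P$ with $r_0\equiv1$, a fixed orthonormal sequence $\psi_1,\psi_2,\dots$, and lengths $K_n$ such that Assumptions (i)–(iii) hold with $c_K\to0$ and the following is true. Both terms on the right of (6) are of order $n^{1/10}$, while $\|\hat r-r_0\|_\infty\ge n^{1/5}/256$ with probability approaching one. Thus (6) fails and the order in (4) is attained.*

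**Remark 1.** (Comparison with the proof of MOT) In deriving their equation (20), MOT bound $E[\|\psi\|^2(r^*)^2]$ by $E[\|\psi\|^2]\,E[(r^*)^2]$. This is not valid in general, since the projection of a bounded function may be large exactly where $\|\psi\|$ is large. We instead write $r^*=r_0+(r^*-r_0)$ and treat the residual as in Cohen, Davenport and Leviatan (2013, Theorem 2) and Belloni *et al.* (2015, Theorem 4.1). We also do not split the double sum around a conditional mean. Counting overlapping indices, as is classical for U-statistics (Hoeffding, 1948), handles the whole sum including its diagonal.

**Remark 2.** (Origin of the trace argument) The recursion for the expected trace exponential is due to Ahlswede and Winter (2002). Weighting a scalar inequality by squared inner products of eigenvectors is the device behind the generalized Klein inequality (Petz, 1994). The closest use of it that we know is Lemma 3.4 of Mackey *et al.* (2014), which bounds the derivative of a trace moment generating function through an exchangeable pair. Our scalar inequality (9) is chosen to bound the effect of adding one observation directly. Its term involving the updated matrix has a favorable sign and is discarded. Hence there is no coupling, symmetrization, product formula, or differentiation of matrix functions.

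## 3. Application to causal inference

MOT estimate continuous treatment effects by an M-estimator weighted by $\hat r$. The central step toward its asymptotic normality is a linear expansion of the weighted score, and this too follows from the calculations in Section A.1.

Let $W$ be a scalar random variable, such as one coordinate of the score at the true parameter. Define
$$\omega(t,x)=E[W\mid T=t,X=x],\qquad \omega_T(t)=E[\omega(t,X)],\qquad \omega_X(x)=E[\omega(T,x)],$$
and $d_K=\min_\gamma\|\omega-\psi'\gamma\|_{P,2}$. Let $P_n$ denote the sample average.

**Proposition 2.** *(Expansion of the weighted score) Let $\{W_i,T_i,X_i\}_{i=1}^n$ be i.i.d. with $E[W^2]<\infty$ and $E[r_0W]=0$. Let Assumptions (i)–(iii) hold, and let each of $\xi_K^2K/n$, $\ell_Kc_K$, $d_K$ and $\sqrt n\,\ell_Kc_Kd_K$ tend to zero. Then*
$$P_n(\hat rW)=P_n\{r_0(W-\omega)+\omega_T+\omega_X\}+o_p(n^{-1/2}). \tag{7}$$

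The conditions of Proposition 1 in MOT imply these rate conditions. They also imply (5), so the correction above does not affect that application. We do not revisit the remaining M-estimation steps.

## Appendix A. Mathematical appendix

### A.1. Proof of Theorem 1

Since $\hat\alpha-\alpha^*=\hat H^{-1}(\hat h-\hat H\alpha^*)$, we bound the two factors in turn.

**Step 1: a trace inequality.** We claim that for symmetric matrices $S$ and $D$ with $0\preceq D\preceq I$,
$$\operatorname{tr}e^{-S-D}\le\operatorname{tr}e^{-S}-\tfrac14\operatorname{tr}(De^{-S}). \tag{8}$$
Since $|\tanh''|\le2$, Taylor's theorem gives $\tanh x\ge x-x^2$ for all real $x$. At $x=(a-b)/2$ this reads
$$4(e^{-b}-e^{-a})\ge(e^{-a}+e^{-b})\{2(a-b)-(a-b)^2\}. \tag{9}$$
Take orthonormal eigenbases with $(S+D)u_j=a_ju_j$ and $Sv_k=b_kv_k$, and note that $(a_j-b_k)\,u_j'v_k=u_j'Dv_k$. Multiplying (9) at $(a_j,b_k)$ by $(u_j'v_k)^2$ gives
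$$4(e^{-b_k}-e^{-a_j})(u_j'v_k)^2\ge(e^{-a_j}+e^{-b_k})\left\{2(u_j'Dv_k)(u_j'v_k)-(u_j'Dv_k)^2\right\}.$$
Sum over $j$ and $k$, using $\sum_ju_ju_j'=\sum_kv_kv_k'=I$:
$$4(\operatorname{tr}e^{-S}-\operatorname{tr}e^{-S-D})\ge\sum_je^{-a_j}\,u_j'(2D-D^2)u_j+\sum_ke^{-b_k}\,v_k'(2D-D^2)v_k.$$
Because $2D-D^2\succeq D\succeq0$, the first sum is nonnegative and the second is at least $\operatorname{tr}(De^{-S})$. This proves (8).

**Step 2: the smallest eigenvalue of $\hat H$.** Let $D_i=\psi(T_i,X_i)\psi(T_i,X_i)'/\xi_K^2$ and $\mu=\kappa/\xi_K^2$, and let $S_i=D_1+\dots+D_i$ with $S_0=0$. Then $0\preceq D_i\preceq I$, $E[D_i]\succeq\mu I$, and $D_i$ is independent of $S_{i-1}$. By (8),
$$E[\operatorname{tr}e^{-S_i}]\le(1-\mu/4)\,E[\operatorname{tr}e^{-S_{i-1}}],\qquad\text{so}\qquad E[\operatorname{tr}e^{-S_n}]\le Ke^{-n\mu/4}.$$
Since $S_n=n\hat H/\xi_K^2$, an eigenvalue of $\hat H$ that is at most $\kappa/8$ forces $\operatorname{tr}e^{-S_n}\ge e^{-n\mu/8}$. The Markov inequality and Assumption (ii) therefore give
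$$\Pr\{\lambda_{\min}(\hat H)\le\kappa/8\}\le K\exp\left(-\frac{\kappa n}{8\xi_K^2}\right)\to0. \tag{10}$$

**Step 3: the second moment of $\hat h-\hat H\alpha^*$.** We have
$$\hat h-\hat H\alpha^*=\frac1{n^2}\sum_{i,j}Z_{ij},\qquad Z_{ij}=\psi(T_i,X_j)-\psi(T_i,X_i)r^*(T_i,X_i).$$
By (1), $E[Z_{kl}]=E[\psi(r_0-r^*)]=0$ for $k\ne l$. By independence, $E[Z_{ij}'Z_{kl}]$ then vanishes unless $k=l$ or $\{k,l\}$ meets $\{i,j\}$. This leaves at most $5n$ pairs $(k,l)$ for each $(i,j)$, so the Cauchy–Schwarz inequality gives
$$E\left\|\frac1{n^2}\sum_{i,j}Z_{ij}\right\|^2\le\frac5n\max_{i,j}E\|Z_{ij}\|^2. \tag{11}$$
Now $E\|\psi\|^2=\operatorname{tr}H\le\bar\kappa K$. By (1) and $B\ge1$, both $\psi(T_i,X_j)$ and $\psi r_0$ have $L^2$ norm at most $B\sqrt{\bar\kappa K}$. Hence $(E\|Z_{ij}\|^2)^{1/2}\le2B\sqrt{\bar\kappa K}+\sigma_K$, where Assumption (iii) gives
$$\sigma_K:=\|\psi(r^*-r_0)\|_{P,2}\le\min\left\{\xi_Kc_K,\ \sqrt{\bar\kappa K}\,\ell_Kc_K\right\}. \tag{12}$$

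**Step 4: conclusion.** By (10), (11) and the Markov inequality,
$$\|\hat\alpha-\alpha^*\|\lesssim_P\frac{\sqrt K+\sigma_K}{\sqrt n}. \tag{13}$$
The triangle inequality gives
$$\|\hat r-r_0\|_{P,2}\le\sqrt{\bar\kappa}\,\|\hat\alpha-\alpha^*\|+c_K,\qquad\|\hat r-r_0\|_\infty\le\xi_K\|\hat\alpha-\alpha^*\|+\ell_Kc_K.$$
The first bound in (12) and $\xi_K/\sqrt n\to0$ yield (3). The second bound in (12) yields (4). Finally, (4) and (5) imply (6), since $ab\le(a+b)\min\{a,b\}$ for $a,b\ge0$. ∎

### A.2. Proof of Theorem 2

By (2),
$$\tilde\alpha-\alpha^*=(\hat H+\lambda I)^{-1}(\hat h-\hat H\alpha^*-\lambda\alpha^*).$$
By (10), the inverse has norm at most $8/\kappa$ with probability approaching one. Also $\sqrt\kappa\,\|\alpha^*\|\le\|r^*\|_{P,2}\le\|r_0\|_{P,2}\le B$, so $\lambda\|\alpha^*\|=O(\sqrt{K/n})$. Together with Step 3, this shows that $\tilde\alpha$ satisfies (13), and Step 4 applies unchanged. ∎

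### A.3. Proof of Proposition 1

**Construction.** Let $T$ and $X$ be independent and uniform on $[0,1]$, so that $r_0\equiv1$. All basis functions will depend on $t$ only. For $m=2,4,8,\dots$, let $J_m=(1/m,2/m]$, and let $A_m\subset J_m$ be an interval of length $m^{-4}$. Define the following functions.

- $g_m$ is a measurable $\mathbb R^{m^4}$-valued function that vanishes off $A_m$ and has norm $m^4$ on $A_m$. Given $T\in A_m$, the vector $g_m(T)$ is uniform on the sphere of that radius. Thus $E[g_m]=0$ and $E[g_mg_m']=I$.
- $\phi_m=s_m(1_{J_m}+m1_{A_m})$, where $s_m=(m^{-1}+m^{-2}+2m^{-3})^{-1/2}$, so that $E[\phi_m^2]=1$.
- $\chi_m$ completes $\phi_m$ to an orthonormal basis of the span of $1_{J_m}$ and $1_{A_m}$.

Listing the coordinates of $g_2,\phi_2,\chi_2,g_4,\phi_4,\chi_4,\dots$ gives an orthonormal sequence. For $m^{10}\le n<(2m)^{10}$, truncate it just after $\phi_m$. Then $H=I$ and $K\asymp m^4$. The intervals $J_m$ are disjoint and $\phi_m^2+\chi_m^2\le m^4$, so $\xi_K\asymp m^4$. Hence Assumption (ii) holds and $\xi_K\sqrt{K/n}\asymp m$.

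The projection $r^*$ equals $1$ on $(2/m,1]$, $0$ on $[0,1/m]$, and $\theta_m\phi_m$ on $J_m$, where $\theta_m=E[\phi_m]$. The number
$$s_m\theta_m=\frac{1+m^{-2}}{1+m^{-1}+2m^{-2}}$$
lies in $(0,1)$ and tends to one. Thus $\|r_0-r^*\|_\infty\le m$. Also $\|r_0-r^*\|_{P,2}\le\sqrt{2/m}$, because $1_{(2/m,1]}$ lies in the span of the basis. So Assumption (iii) holds with $c_K=\sqrt{2/m}$ and $\ell_Kc_K=m$.

**Lower bound.** Write $\hat r=\hat\theta\phi_m+g_m'\hat b$ on $J_m$. By (12) and (13), $\hat\theta-\theta_m=O_p(m^{-2})$. Since $s_m\le\sqrt m$, it follows that $s_m\hat\theta\to1$ in probability. The rows of $\hat H\hat\alpha=\hat h$ belonging to $g_m$ read
$$\hat G\hat b=\{1-(1+m)s_m\hat\theta\}\,\bar g,\qquad\text{where } \hat G=P_n(g_mg_m'),\quad\bar g=P_ng_m. \tag{14}$$

Let $N$ be the number of observations in $A_m$. Then
$$n^2\|\bar g\|^2=m^8N+\sum_{i\ne j}g_m(T_i)'g_m(T_j).$$
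The first term is $nm^4(1+o_p(1))$, since $N$ is binomial with mean $nm^{-4}\to\infty$. The second term has second moment $2n(n-1)m^4$, so it is $O_p(nm^2)$. Therefore $\|\bar g\|=m^2n^{-1/2}(1+o_p(1))$.

For this counterexample only, we quote Theorem 1 of Cohen, Davenport and Leviatan (2013). For $n$ i.i.d. vectors in $\mathbb R^d$ with second moment matrix $I$ and norm at most $\xi$, the sample Gram matrix satisfies
$$\Pr\{\|\hat G-I\|>1/2\}\le2d\,e^{-cn/\xi^2}$$
with an absolute constant $c>0$. Taking $d=\xi=m^4$ gives $\|\hat G\|\le3/2$ with probability approaching one. By (14), $\|\hat b\|\ge m^3/(2\sqrt n)$ with probability approaching one.

On $A_m$, the error $\hat r-r_0$ is a constant plus $g_m'\hat b$, and the values of $g_m$ are dense in the sphere of radius $m^4$. Hence, with probability approaching one,
$$\|\hat r-r_0\|_\infty\ge m^4\|\hat b\|\ge\frac{m^7}{2\sqrt n}\ge\frac{m^2}{64}\ge\frac{n^{1/5}}{256}.$$
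∎

### A.4. Proof of Proposition 2

Let $\gamma$ attain $d_K$, and put $\Delta=\omega-\psi'\gamma$ and $U=W-\psi'\gamma$. Then $E[\psi U]=0$ and $E[U^2]\le E[W^2]$. Write $Q_na=n^{-2}\sum_{i,j}a(T_i,X_j)$. When $\hat H$ is invertible, (2) says that $P_n(\hat r\psi)=Q_n\psi$. Therefore
$$P_n(\hat rW)=P_n\{r_0(W-\omega)\}+Q_n\omega+R_1+R_2-R_3,$$
where
$$R_1=(\hat\alpha-\alpha^*)'P_n(\psi U),\qquad R_2=P_n\{(r^*-r_0)U\},\qquad R_3=Q_n\Delta-P_n(r_0\Delta).$$

Each remainder is $o_p(n^{-1/2})$, by the following bounds.

- By (12) and (13), $\|\hat\alpha-\alpha^*\|\lesssim_P\sqrt{K/n}$. Since $E\|P_n(\psi U)\|^2\le\xi_K^2E[W^2]/n$, we get $|R_1|\lesssim_P\xi_K\sqrt K/n$.
- The mean of $R_2$ is $E[(r^*-r_0)\Delta]$, which is at most $\ell_Kc_Kd_K$ in absolute value. Its variance is at most $(\ell_Kc_K)^2E[W^2]/n$.
- The count leading to (11) applies to $Z_{ij}=\Delta(T_i,X_j)-(r_0\Delta)(T_i,X_i)$, which has mean zero for $i\ne j$ and $L^2$ norm at most $2Bd_K$. It gives $|R_3|\lesssim_P d_K/\sqrt n$.

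Finally, $Q_n\omega=P_n(\omega_T+\omega_X)+Q_nq$ with $q=\omega-\omega_T-\omega_X$. The function $q$ is square integrable under both $P$ and the product of the marginals. Since $E[r_0W]=0$, it integrates to zero against either marginal. Thus, for $i\ne j$ and $k\ne l$, we have $E[q(T_i,X_j)q(T_k,X_l)]=0$ unless $\{i,j\}=\{k,l\}$. So $\sum_{i\ne j}q(T_i,X_j)=O_p(n)$, and the diagonal sum is also $O_p(n)$. Hence $Q_nq=O_p(1/n)$, which proves (7). ∎
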